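# What can be inferred by splitting states?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which languages can be reached by the partition-refinement algorithm with which Högberg (2011) infers nondeterministic tree automata from positive and negative examples. The algorithm splits states by local tests that treat missing data as negative, and it never undoes a split. We show that it can nevertheless reach every regular tree language from every sufficiently rich positive sample, given enough negative examples. We then give a decidable characterisation of the languages that it can reach with a number of states independent of the sample. Among string languages, these are exactly the strictly locally testable ones. Every other regular string language requires linearly many states in the worst case and is not identified in the limit, however the algorithm makes its choices.

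## 1 Introduction

We study the range of the state-splitting algorithm of Högberg (2011). The algorithm receives finite sets $P$ and $N$ of positive and negative trees. It starts from a coarse partition of the subtrees of $P$, reads the partition as an automaton, and splits one block at a time until the automaton rejects $N$. Högberg proves that the output is consistent with the input, and suggests that domain knowledge could steer the algorithm's choices towards useful generalisations. We ask how far such steering can go. If the examples come from a regular tree language $L$, is $L$ among the possible outputs, and at what cost in states?

The difficulty is that the available splits are restricted. A split is allowed only where a negative example calls for it, and it asks which trees of a block have a certain parent in the sample. Two trees that are interchangeable in $L$ may thus be separated for good because the parent of one of them happens to be missing.

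Section 3 shows that harmful splits can always be avoided once the sample contains a certain finite set. Section 4 characterises the languages for which the output can also be kept bounded. One of the two conditions is a locality property. The other concerns nodes at which two infinite classes of trees meet, and it fails for the parse trees of typical context-free grammars. Section 5 shows that without locality, no rule for making the choices gives identification in the limit.

Our positive results describe the search space, so the choices made in their proofs may depend on $L$. Our negative results hold even for choices made with full knowledge of $L$.

### 1.1 The search space of an inference algorithm

For state merging, the corresponding question was answered by Dupont, Miclet and Vidal (1994): the target automaton is a quotient of an automaton built from the sample, provided that the sample exercises all its transitions and final states. Oncina and García (1992) identify the regular languages in the limit (Gold 1967) by merging states, and García and Oncina (1993) extend the method to trees. We borrow from these works the use of a finite kernel of representative examples. Their results do not settle our question, since most quotients cannot in general be produced by Högberg's splits.

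### 1.2 Refinement and locality

The $k$-tails method of Biermann and Feldman (1972) also classifies sample prefixes by their observed continuations, but it does so to a prescribed depth and without negative examples. Splitting on demand is the principle of counterexample-guided abstraction refinement (Clarke *et al.* 2000), which Beschastnikh *et al.* (2011) apply to execution logs. We know of no earlier description of the languages within reach of Högberg's algorithm.

The strictly locally testable languages are well known in grammatical inference (García and Vidal 1990). De Luca and Restivo (1980) proved that a string language $L$ is strictly locally testable if and only if, for all sufficiently long $w$, the conditions $uwv\in L$ and $u'wv'\in L$ imply $uwv'\in L$. Our first condition is this property along the paths of a tree. Our second is related to the substitutability of Clark and Eyraud (2005).

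## 2 Preliminaries

We assume the basic theory of tree automata (Comon *et al.* 1997).

### 2.1 Trees and contexts

Trees are over a fixed ranked alphabet. The subtree of $s$ at the node $v$ is $s/v$, and the children of $v$ are $v1,v2,\dots$. We abbreviate $f[x_1,\dots,x_\ell]$ to $f[\bar x]$, and write $t[\![i\leftarrow u]\!]$ for $t$ with its $i$th direct subtree replaced by $u$. A leaf has height 0. An *antichain* is a set of trees none of which is a subtree of another.

A *context* is a tree in which one leaf is a hole $\square$. Its *depth* is that of the hole. We write $c[t]$ for the result of filling the hole with $t$, and $cd$ for the composed context $c[d]$. A *step* $\sigma$ is a context of depth 1. Its direct subtrees other than the hole are its *side trees*, and $\sigma[t]$ is a *parent* of $t$. Every context is a unique composition of steps. For a set $\Gamma$ of steps, $\Gamma^{\le j}$ is the set of compositions of at most $j$ of them, including $\square$.

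### 2.2 The target language

Throughout, $L$ is a nonempty regular tree language. We write $x\preceq y$ if $c[x]\in L$ implies $c[y]\in L$ for every context $c$. This preorder is preserved by contexts, and the associated equivalence $\equiv$ has finitely many *classes*. Trees $x$ and $y$ *share a context* if $c[x],c[y]\in L$ for some $c$.

A tree is *live* if it is a subtree of a tree in $L$. A live tree is *abundant* if its class is infinite, and *rare* otherwise. There are finitely many rare trees.

### 2.3 The algorithm

Let $P\subseteq L$ be finite, and let $S$ be its set of subtrees. The *initial partition* of $S$ consists of $P$ and, if nonempty, $S\setminus P$. For a refinement $\pi$ of it, $[t]$ is the block of $t$, and $x\sim y$ means that $x$ and $y$ lie in the same block.

The automaton $A_\pi$ has the blocks as states, and those contained in $P$ are final. For each $f[\bar x]\in S$, it has an $f$-transition from $[x_1],\dots,[x_\ell]$ to $[f[\bar x]]$. Every $t\in S$ has the *canonical run* $v\mapsto[t/v]$. A context is *accepted from* a block $B$ if it has an accepting run with $B$ at the hole. We call $\pi$ *sound* if $A_\pi$ accepts only trees in $L$.

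For blocks $B,B'$ and a step $\sigma$, the *split* $(B,\sigma,B')$ replaces $B$ by

$$B_1=\{u\in B\mid \sigma[u]\in B'\}\qquad\text{and}\qquad B_2=B\setminus B_1 .$$

Given a run $r$, the sets $\mathit{basis}(v)$ are defined from the leaves upwards. If $v$ is labelled $f$, form the set of all $f[\bar t]\in r(v)$ with $t_i\in\mathit{basis}(vi)$ for every $i$. If this set is nonempty, it is $\mathit{basis}(v)$. Otherwise $v$ is a *generalisation*, and $\mathit{basis}(v)=r(v)$.

**Algorithm 1** (Högberg 2011). Start from the initial partition. While $A_\pi$ accepts a tree in $N$, do the following, and then return $A_\pi$.

1. Select a tree in $N$, an accepting run $r$ on it, and a generalisation $v$, labelled $f$, say.
2. Select $t=f[\bar t]\in r(v)$ with $t_i\in r(vi)$ for all $i$.
3. As long as some $t_i\notin\mathit{basis}(vi)$ can be replaced by a member of $\mathit{basis}(vi)$ without $t$ leaving $r(v)$, make such a replacement.
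4. Select $i$ with $t_i\notin\mathit{basis}(vi)$, and perform the split $(r(vi),\,t[\![i\leftarrow\square]\!],\,r(v))$.

The exit condition of line 3 ensures that $\emptyset\neq\mathit{basis}(vi)\subseteq B_2$. An *execution on $P$* is an execution on $(P,N)$ for some finite, possibly empty, set $N$ disjoint from $L$.

The following is the usual depth bound for partition refinement (cf. Moore 1956).

**Lemma 2.1** *Let $x,y\in S$. Suppose that $d[x]\in S\Leftrightarrow d[y]\in S$ and $d[x]\in P\Leftrightarrow d[y]\in P$ for all $d\in\Gamma^{\le j}$. Then $x\sim y$ after any $j$ or fewer splits of the initial partition with steps from $\Gamma$.*

*Proof*
We use induction on $j$, the case $j=0$ being clear. Let the last split use $\sigma$. Before it, $x\sim y$, and $\sigma[x]$ and $\sigma[y]$ are either both outside $S$ or, again by induction, in the same block. The split therefore treats $x$ and $y$ alike. □

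## 3 The search space

We first isolate a kind of split that is always available while the partition is unsound. We then show that, after a short preparation, such splits do no harm.

### 3.1 Cautious splits

**Definition 3.1 (Witness)** *A* witness *for $\pi$ is a triple $(t,t',c)$ such that $t=f[\bar x]\in S$, $t'=f[\bar y]$, $x_i\sim y_i$ for all $i$, $c$ is accepted from $[t]$, and $c[t']\notin L$. It is* reduced *if*

1. *$t'\sim t$ holds only if $t'=t$, and*
2. *whenever $x_i\ne y_i$, there is no $u\sim x_i$ with $u\preceq y_i$ and $t[\![i\leftarrow u]\!]\sim t$.*

Every witness can be reduced. If the first condition fails, replace $t$ by $t'$. If the second fails, replace both $x_i$ and $y_i$ by $u$. Each operation decreases the number of indices with $x_i\neq y_i$, keeps $[t]$ and $c$, and can only lower $t'$ with respect to $\preceq$.

**Lemma 3.2** *Let $(t,t',c)$ be a reduced witness with $x_i\neq y_i$. If $c[t']\in N$, then Algorithm 1 can perform the split $([x_i],\,t[\![i\leftarrow\square]\!],\,[t])$. It sends $x_i$ to $B_1$, and every $u\in[x_i]$ with $u\preceq y_i$ to $B_2$.*

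*Proof*
Let $v$ be the hole of $c$. Take an accepting run on $c[t']$ that has $[t]$ at $v$ and is canonical on each $y_j$. Then $\mathit{basis}(vj)=\{y_j\}$, and $v$ is a generalisation because $t'\not\sim t$. Select $t$ at line 2. By the second condition of Definition 3.1, line 3 makes no replacement, so $i$ can be selected at line 4. The same condition gives the claim about $B_2$. □

We call the splits of Lemma 3.2 *cautious*.

A node $v$ is *exact* in a run $r$ on $s$ if $s/w\in r(w)$ for every $w$ at or below $v$. An accepting run on a tree outside $L$ is *tight* if no accepting run on any tree outside $L$ has fewer inexact nodes.

**Lemma 3.3** *Let $r$ be a tight run on $s=c[s/v]$, where the hole $v$ of $c$ is inexact. Then $c[t]\in L$ for all $t\in r(v)$. Moreover, every unsound partition admits a cautious split.*

*Proof*
Inserting $t$ with its canonical run at $v$ decreases the number of inexact nodes, which proves the first claim.

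An unsound partition has a tight run, and its root is inexact since $s\notin P$. Let $v$ be a lowest inexact node, and let $t\in r(v)$ be a tree that gives rise to the transition at $v$. Then $(t,s/v,c)$ is a witness. After reduction, its two trees still differ by the first claim, so Lemma 3.2 applies. □

### 3.2 Completeness

Choose a representative of each live class. The *kernel* $Z$ consists of the representatives, all live trees whose direct subtrees are representatives, and all rare trees.

Let $C$ be a finite set of contexts such that, whenever $x\not\preceq y$, some $c\in C$ has $c[x]\in L$ and $c[y]\notin L$. Let $\Gamma_0$ be the set of steps of these contexts, and let $K_0$ be $|Z|$ times the sum of their depths.

We form $P_0$ as follows. For every live tree $d[u]$ with $u\in Z$ and $d\in\Gamma_0^{\le K_0}$, include $d[u]$ if it is in $L$, and otherwise include some tree of $L$ that contains it. Assume in the rest of this section that $P_0\subseteq P\subseteq L$.

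**Definition 3.4 (Grounded partition)** *A partition is* grounded *if equivalent kernel trees share a block, and $u\preceq y$ whenever $u\in Z$ and $u\sim y$.*

**Invariant 3.5** *If $\pi$ is grounded, then $A_\pi$ accepts every tree in $L$, and $\pi$ remains grounded after a cautious split.*

*Proof*
By structural induction, every live tree has a run that ends in the block of its representative. The representative of a tree in $L$ lies in $P$, so its block is final.

In a cautious split, every kernel tree $u\in[x_i]$ satisfies $u\preceq y_i$. All these trees go to $B_2$, so no two of them are separated. □

**Lemma 3.6** *At most $K_0$ cautious splits lead from the initial partition to a grounded one.*

*Proof*
Treat in turn each $u\in Z$ and $c\in C$ with $c[u]\in L$, and hence $c[u]\in P$. Write $c=\sigma_l\cdots\sigma_1$, and put $u_j=\sigma_j\cdots\sigma_1[u]$ and $c_j=\sigma_l\cdots\sigma_{j+1}$. For $j=l,\dots,0$, we arrange that $c_j[y]\in L$ for every $y\sim u_j$. Later splits preserve this property.

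The property holds for $j=l$. Suppose that it holds for $j+1$, but fails for $j$ at $y$. Then $(u_{j+1},\sigma_{j+1}[y],c_{j+1})$ is a witness, and it is reduced by the property for $j+1$. Its split establishes the property for $j$.

By the choice of $C$, the cases $j=0$ give the second requirement of Definition 3.4. We have made at most $K_0$ splits, all with steps from $\Gamma_0$. For $u\in Z$ and $d\in\Gamma_0^{\le K_0}$, the tree $d[u]$ is in $S$ exactly if it is live, and in $P$ exactly if it is in $L$. Lemma 2.1 now gives the first requirement. □

**Theorem 3.7** *Every nonempty regular tree language $L$ has a finite subset $P_0$ with the following property. For every finite $P$ with $P_0\subseteq P\subseteq L$, there is a finite $N_P$ disjoint from $L$ such that, for every finite $N\supseteq N_P$ disjoint from $L$, some execution on $(P,N)$ returns an automaton for $L$.*

*Proof*
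Reach a grounded partition, and make cautious splits until it is sound. This is possible by Lemma 3.3 and the finiteness of $S$. By Invariant 3.5, the resulting automaton recognises $L$, so the algorithm stops there. Let $N_P$ consist of the negative examples used. □

## 4 The size of the output

The automaton of Theorem 3.7 may be nearly as large as the sample. We now determine when this can be avoided.

**Definition 4.1 (Compact inference)** *The language $L$ is* compactly inferable *if there are a number $K$ and a finite $P_0\subseteq L$ such that, for every finite $P$ with $P_0\subseteq P\subseteq L$, some execution on $P$ returns an automaton for $L$ with at most $K$ states.*

An infinite live class, and each of its members, is *wide* if the class contains an infinite antichain. Otherwise it is *narrow*.

**Lemma 4.2** *For every narrow class $q$, there are a context $z\ne\square$ and a finite set $F$ such that $q=\{z^j[t]\mid j\ge0,\ t\in F\}$. If $y$ is abundant and $z^j[y]\in q$ for some $j$, then $y\in q$.*

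*Proof*
Let $F$ consist of the members of $q$ with no proper subtree in $q$. It is an antichain, and hence finite. A *loop* is a context other than $\square$ that maps $q$ into $q$. It is *prime* if it is not a composition of two loops. Every member of $q$ is obtained from $F$ by prime loops, so there is at least one prime loop $z$. We show that any prime loop $z'$ equals $z$.

Fix $t\in F$, and consider only those $j$ for which $z^j[t]$ is higher than $t$ and all side trees of $z$ and $z'$. Since $q$ is narrow, some $z'z^j[t]$ is a proper subtree of some $z'z^{j'}[t]$. By its height, it is rooted on the path to $t$. By primality, it equals $z^i[t]$ for some $i>j$. In the equation $z'[z^j[t]]=z[z^{i-1}[t]]$, neither hole can lie in a side tree of the other context. The holes thus lie on one path, and primality gives $z'=z$.

For the last claim, note that $z^j$ is injective and that almost all members of $q$ belong to $z^j[q]$. Since $z^j$ maps the infinite class of $y$ into $q$, this class meets $q$. □

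For narrow $x$, we write $z_x$ for the prime loop of its class. A live tree is *branching* if at least two of its direct subtrees are abundant. The abundant direct subtrees of branching trees are called *branches*.

**Definition 4.3 (Locality and exchange)** *The language $L$ is* local *if there is a $k\geq 1$ such that, for every context $d$ of depth $k$, any two live trees $d[x]$ and $d[y]$ are equivalent.*

*A live tree $y$* passes for *a branch $x$ in the following cases.*

- *The branch $x$ is wide, and $y\preceq x$, or $y$ is abundant and shares a context with $x$, or $y$ is a wide branch.*
- *The branch $x$ is narrow, $y\preceq x$, and $z_x^j[y]\equiv x$ for some $j\ge0$.*

*The language $L$ has the* exchange property *if $t\preceq t'$ whenever $t$ is branching and $t'$ is obtained by replacing each of its branches by a tree that passes for it.*

Every branch passes for itself. Intuitively, $y$ passes for $x$ when a sample can hide the difference between their classes from any bounded number of splits.

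**Theorem 4.4** *A nonempty regular tree language is compactly inferable if and only if it is local and has the exchange property.*

Both conditions are decidable. By the pigeonhole principle on pairs of classes, locality fails exactly if a context other than $\square$ maps each of two distinct live classes into itself. By the proof of Lemma 4.2, an infinite live class is narrow exactly if the regular set $F$ is finite and the regular set of prime loops is a singleton. The remaining quantifiers range over finitely many classes.

Strings, seen as monadic trees, have no branches, and locality is then the condition of de Luca and Restivo. Together with Lemma 4.12 below, this gives a dichotomy. Here $n_P$ is the total number of nodes in $P$.

**Corollary 4.5** *A nonempty regular string language is compactly inferable if and only if it is strictly locally testable. Otherwise, every finite positive sample has arbitrarily large extensions $P$ on which every sound output has $\Omega(n_P)$ states.*

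**Example 4.6** Consider a reduced context-free grammar with the rule S → NP VP but without S → VP VP, in which each of NP and VP is the root of an infinite antichain of derivation trees. Its parse trees form a local language, with $k=1$. However, a VP-tree passes for an NP-tree, so the language is not compactly inferable. In contrast, $\{f[g^i[a],h^j[a]]\mid i,j\ge1\}$ is compactly inferable. It is local, its branches are narrow, and only equivalent trees pass for them.

### 4.1 Sufficiency

Let $L$ be local with constant $k$ and have the exchange property. Let $P$ contain the set $P_0$ of Section 3.2. In this subsection, *bounded* means bounded in terms of $L$ alone.

Let $X$ consist of the rare trees and of the narrow trees $x\in S$ with $z_x^k[x]\notin S$. In Lemma 4.2, each $t\in F$ contributes at most $k$ trees to $X$, so $|X|$ is bounded. Let $\Gamma$ consist of

- all steps whose side trees are rare,
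- the steps of the loops $z_x$, and
- for each $x\in X\setminus P$, one step $\sigma$ with $\sigma[x]\in S$.

Then $|\Gamma|$ is bounded. Every $x\in S\setminus P$ that is not a wide branch has a parent $\sigma[x]\in S$ with $\sigma\in\Gamma$.

A *$\sigma$-witness* is a witness of the form $(\sigma[x],\sigma[y],c)$. A witness $(t,t',c)$ is *covered* by a partition $\pi$ if the $\pi$-block of $t$ contains some $t''\preceq t'$.

**Lemma 4.7** *Cautious splits lead from any partition $\pi$ to a partition $\pi'$, of size bounded in terms of $|\pi|$ and $L$, such that*

1. *for $\sigma\in\Gamma$, every $\sigma$-witness for $\pi'$ is covered by $\pi$, and*
2. *in every reduced witness for $\pi'$, $x_i\in X$ implies $x_i=y_i$.*

*Proof*
Refinement creates no new witnesses, so we may treat the steps $\sigma\in\Gamma$ one at a time. For each $\sigma$, we treat in turn the blocks $B$ present when its treatment begins.

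An uncovered witness $(\sigma[x],\sigma[y],c)$ with $x\in B$ is reduced and has $x\neq y$. Perform its split, whose target is $B'=[\sigma[x]]$. Every $\sigma$-witness with $x,y\in B_1$ is now covered, by $t''=\sigma[y]$. Only $B_2$ needs further attention, and $\sigma$ maps none of its members into $B'$. Use the target $B'=B$ first if possible. All other targets are then distinct blocks outside $B$. Treating $B$ thus at most doubles the number of blocks, and we obtain the first claim.

Finally, while some reduced witness has $x_i\in X$ and $x_i\ne y_i$, perform its split at $i$. This removes the whole class of $y_i$ from the block of $x_i$. It can happen at most once for each member of $X$ and each class. □

Let $\pi_0$ be the partition of Lemma 3.6, and obtain $\pi_{j+1}$ from $\pi_j$ by Lemma 4.7. All these partitions are grounded. We write $\sim_j$ for the relation of $\pi_j$. The first claim of Lemma 4.7 has the following consequence.

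> (†) If $x\sim_{j+1}y$, $\sigma\in\Gamma$, $c\sigma[x]\in P$ and $c\sigma[y]\notin L$, then there is a $y'\sim_j\sigma[x]$ with $y'\preceq\sigma[y]$.

Fix $j_0\ge k$ that is at least the depth of every $z_x^k$.

**Lemma 4.8** *If $x\notin X$ is a branch and $x\sim_{j_0}y$, then $y$ passes for $x$.*

*Proof*
If $y$ is rare, then $y\in Z$, so $y\preceq x$.

Suppose that $x$ is narrow, and choose $c$ with $cz_x^k[x]\in P$. Either $cz_x^k[y]\in L$, or repeated use of (†) gives a tree $y'\in S$ with $y'\preceq z_x^k[y]$. In both cases $z_x^k[y]$ is live, so locality gives $z_x^k[y]\equiv x$. This suffices if $y$ is rare. If $y$ is abundant, then $y\equiv x$ by Lemma 4.2.

If $x$ is wide, it remains to show that $x$ and $y$ share a context. Consider any two trees $x\sim_{j+1}y$ that do not. Neither is in $P$, since both would be. By the exchange property, they are not both wide branches. So one of them, say $x$, satisfies $c\sigma[x]\in P$ for some $c$ and some $\sigma\in\Gamma$. By (†), we obtain $y'\sim_j\sigma[x]$ with $y'\preceq\sigma[y]$, and the trees $\sigma[x]$ and $y'$ again share no context.

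Starting from the given pair, $k$ repetitions yield a context $d$ of depth $k$ such that each of $d[x]$ and $d[y]$ lies above a member of $S$ in the preorder. Both are then live, and hence equivalent. So $x$ and $y$ share a context after all. □

**Lemma 4.9** *For $j\ge j_0$, every witness for $\pi_{j+1}$ is covered by $\pi_j$.*

*Proof*
We may assume that the witness $(t,t',c)$ is reduced. Then $x_i\ne y_i$ only where $x_i$ is abundant and outside $X$. If $t$ is branching, then $t\preceq t'$ by Lemma 4.8 and the exchange property. Otherwise, either $t=t'$, or we have a $\sigma$-witness for a step with rare side trees, and Lemma 4.7 applies. □

**Lemma 4.10** *The partition $\pi_{j_0+k+1}$ is sound.*

*Proof*
Suppose not, and let $r$ be a tight run on $s\notin L$. Let $v$ be a deepest inexact node. Let $w$ be its ancestor $k$ levels up, or the root if there is no such ancestor.

We claim that for every node $w'$ at $l\le k+1$ levels below $w$, the $\pi_{j_0+l}$-block that includes $r(w')$ contains a tree $y_{w'}\preceq s/w'$. For exact nodes, which include all those with $l=k+1$, take $s/w'$ itself. For inexact $w'$, let $t=f[\bar x]\in r(w')$ give rise to the transition at $w'$, and let $c$ be the context of $w'$ in $s$. By downward induction on $l$, the triple $(t,f[y_{w'1},\dots,y_{w'\ell}],c)$ is a witness for $\pi_{j_0+l+1}$. Lemma 4.9 supplies $y_{w'}$.

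If $w$ is the root, then $y_w\in P$, and so $s\in L$. Otherwise, $s/w=d[s/v]$ is live, and $d$ has depth $k$. Take any $t\in r(v)$. By Lemma 3.3, replacing $s/v$ by $t$ gives a tree in $L$. Hence $d[t]$ is live and, by locality, equivalent to $s/w$. Again $s\in L$, a contradiction. □

The partition $\pi_{j_0+k+1}$ has bounded size and is grounded and sound. Thus $L$ is compactly inferable.

### 4.2 Necessity of locality

Let $z$ be a context of depth $p\geq1$. The *ray* of $z$ from $x$ is the sequence $\alpha_0=x,\alpha_1,\alpha_2,\dots$ obtained by applying the steps of $z$ cyclically, so that $\alpha_{jp}=z^j[x]$.

**Lemma 4.11** *Let $\alpha$ and $\beta$ be rays of contexts of depth $p$, and let $\mu$ bound the heights of $\alpha_0$, $\beta_0$ and all side trees. Then $\alpha_j$ has height between $j$ and $j+\mu$, and its subtrees higher than $\mu$ lie on $\alpha$. If $\alpha_j=\beta_{j'}$ with $j>2\mu+p$, then one ray is a tail of the other, with the same steps.*

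*Proof*
The first statement follows by induction on $j$. In the second, $j'>\mu+p$. On either ray, the hole of each of the last $p$ steps therefore holds the only direct subtree higher than $\mu$. So these $p$ steps agree, and by periodicity all corresponding steps agree. □

Suppose that $L$ is not local, and let $P_0\subseteq L$ be any finite set. There are trees $x,y$, a context $z$ of depth $p\ge1$, and contexts $c,c'$ such that

$$z[x]\equiv x,\qquad z[y]\equiv y,\qquad c[x]\in L,\qquad c'[y]\in L,\qquad c[y]\notin L .$$

Let $\alpha$ and $\beta$ be the rays of $z$ from $x$ and $y$. Choose $\mu$ as in Lemma 4.11, and large enough to bound the heights of the trees in $P_0$ and of the side trees of $c$ and $c'$. For a large multiple $T$ of $p$, put

$$P_T=P_0\cup\{c[\alpha_T],\ c'[\beta_T]\},\qquad D=T-3\mu-p-1 .$$

For $0\le j\le D$, put $a_j=\alpha_{T-\mu-j}$ and $b_j=\beta_{T-\mu-j}$.

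For $j\geq 1$, these trees have heights strictly between $\mu$ and $T$. They therefore occur only on the rays, below $\alpha_T$ and $\beta_T$, and are not in $P_T$. By Lemma 4.11, exactly one step leads from $a_j$ into $S$, and it leads to $a_{j-1}$. The same holds for $b_j$, with the same step. This has the following consequence.

> (‡) Two of the trees $a_j,b_j$ ($1\le j\le D$) that have the same step start in the same block. A split separates them only if their parents are already separated.

**Lemma 4.12** *Every execution on $P_T$ with a sound output makes at least $D=\Omega(n_{P_T})$ splits.*

*Proof*
If $a_D\sim b_D$, then the automaton accepts $c[\beta_T]\notin L$. By (‡), the pairs $(a_j,b_j)$ for $j=1,\dots,D$ must therefore be separated by different splits. Finally, $n_{P_T}=O(T)$. □

### 4.3 Necessity of the exchange property

Let $L$ be compactly inferable, with $K\geq 1$ and $P_0$ as in Definition 4.1. For each sample constructed below, we fix an execution with a sound output and at most $K$ splits. The steps of these splits are called *used*. The idea is to repeat one example with so many different side trees that some copy escapes all used steps.

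**Lemma 4.13** *From infinite antichains $U_1,\dots,U_n$, not necessarily distinct, one can pick distinct trees $u_i\in U_i$ that form an antichain.*

*Proof*
Call $u\in U_i$ *free* if each $U_{i'}$ has infinitely many members that do not contain $u$. If no tree were free, we could build a chain of $n+1$ properly nested trees, two of them from the same antichain. Pick a free $u$ for its antichain. Keep in the others only the members that are higher than $u$ and do not contain it, and continue by induction. □

**Lemma 4.14** *Let $\sigma[x]$ be branching with $x$ wide, and let the abundant tree $y$ pass for $x$. Then $\sigma[x]\preceq\sigma[y]$.*

*Proof*
Let $c\sigma[x]\in L$. By varying an abundant side tree of $\sigma$ within its class, obtain distinct steps $\sigma_1,\dots,\sigma_{K+2}$. Below, a tree is *high* if it is higher than all trees and side trees fixed before it.

Suppose first that $y$ is a wide branch. In the same way, obtain a context $c'$ and steps $\tau_m$, distinct from each other and from the $\sigma_m$, with $c'\tau_m[y]\in L$. By Lemma 4.13, choose distinct high trees $x^m\equiv x$ and $y^m\equiv y$ that form an antichain. Add all $c\sigma_m[x^m]$ and $c'\tau_m[y^m]$ to $P_0$. Each $x^m$ and $y^m$ occurs exactly once in this sample. For some $m$, neither $\sigma_m$ nor $\tau_m$ is used, so $x^m\sim y^m$ in the output. Soundness gives $c\sigma_m[y^m]\in L$, and hence $c\sigma[y]\in L$.

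Otherwise, $x$ and $y$ share a context $e$. By pumping, the class of $y$ contains all trees $dz^j[u]$ for some $d$, $u$ and $z\neq\square$. Choose an antichain of $K+2$ high trees $x^m\equiv x$. Then choose $y'=dz^j[u]$ higher than all $e[x^m]$ and $c\sigma_m[x^m]$. Any occurrence of an $x^m$ in $y'$ lies on the path to $u$, so at most one $x^m$ occurs there. Discard that index.

Add $e[y']$ and the remaining trees $e[x^m]$ and $c\sigma_m[x^m]$ to $P_0$. In this sample, $y'$ occurs only in the context $e$, and $x^m$ only in $e$ and $c\sigma_m$. Some remaining $\sigma_m$ is unused, and then $x^m\sim y'$ by Lemma 2.1. Again $c\sigma[y]\in L$. □

It remains to treat simultaneous replacements by trees that are lower in the preorder. These may be rare and occur throughout the sample, so the construction needs more care.

Let $t=f[\bar x]$ be branching, let $I$ be the set of indices of its branches, and let $c[t]\in L$. For $i\in I$, let $y_i\preceq x_i$ pass for $x_i$. Put $h=\mathrm{depth}(c)+K$. Let $P_1\subseteq L$ be a finite set that contains $P_0$ and $c[t]$ and has every $y_i$ among its subtrees.

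**Lemma 4.15** *There are a regular language $L'$ with $P_1\subseteq L'\subseteq L$ and distinct trees $x_i^m\equiv x_i$, for $i\in I$ and $1\le m\le K+1$, such that*

1. *each $x_i^m$ is higher than all trees in $P_1$,*
2. *none of these trees occurs in another at depth at most $h$, and*
3. *$x_i^m$ and $y_i$ are equivalent with respect to $L'$.*

*Proof*
We use ground rewriting, in the manner of Brainerd (1969). For the narrow $x_i$, choose powers $z_i$ of their loops, all of the same depth $p$, with $z_i[y_i]\equiv x_i$. Consider the rays of $z_i$ from $y_i$. Select some of them so that every ray is a tail of a selected one and no selected ray is a tail of another. Let $\mu$ bound the heights of the trees in $P_1$ and of the side trees of the $z_i$.

For the wide $x_i$, use Lemma 4.13 to choose all $x_i^m$ as an antichain of trees that are higher than $\mu$ and lie on no ray. This is possible since a ray meets an antichain at most once. Choose $J$ so that $Jp$ exceeds their heights and $2\mu+p+h$. Take the rules

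$$x_i^m\to y_i\ \text{ for wide }x_i,\qquad z_i^J[y_i]\to y_i\ \text{ for the selected rays}.$$

By Lemma 4.11, the left-hand sides are distinct and form an antichain.

Define $\nu(g[\bar s])$ by forming $g[\nu(s_1),\dots,\nu(s_\ell)]$ and applying a rule at the root if there is one. Then $\nu(s)\preceq s$, the map $\nu$ fixes the subtrees of $P_1$, and it sends each left-hand side to its right-hand side. Moreover, $\nu(d[s])$ depends only on $d$ and $\nu(s)$.

Put $L'=\nu^{-1}(P_1)$. Then $P_1\subseteq L'\subseteq L$, and trees with the same image under $\nu$ are $L'$-equivalent. A finite automaton for $L'$ records $\nu(s)$ as long as this is a subtree of a left-hand side or of a tree in $P_1$, and enters a sink otherwise.

For narrow $x_i$, put $x_i^m=z_i^{jJ}[y_i]$, with a different $j\ge1$ for each pair $(i,m)$. On a selected ray, $\nu(z_i^{jJ}[y_i])=y_i$ by induction on $j$. If the ray of $i'$ is a tail of it that starts at $y_{i'}=d[y_i]$, then $z_{i'}^{jJ}[y_{i'}]=dz_i^{jJ}[y_i]$, which $\nu$ sends to $y_{i'}$. This proves the third claim. The first two follow from the choice of the wide trees, the height bounds in Lemma 4.11, and $Jp>\mu+h$. □

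**Lemma 4.16** *Let $t'$ be obtained from $t$ by replacing $x_i$ by $y_i$ for all $i\in I$. Then $c[t']\in L$.*

*Proof*
Call the trees $x_i^m$ *decoys*. Let $s_m$ be $c[t]$ with each branch $x_i$ replaced by $x_i^m$, and call the nodes of these replacements *branch nodes*. An *expansion* replaces an occurrence of some $y_i$ at depth at most $h$ by some $x_i^{m'}$. Let $V_m$ be the set of trees obtained from $s_m$ by zero or more expansions. It is finite because heights are bounded, and it lies in $L$ because $y_i\preceq x_i$. By height, no expansion takes place at or above a branch node.

*Expansions can be undone.* Suppose that a tree in $V_{m'}$ has $x_i^m$ at a node $w$ of depth at most $h$. We claim that either $m=m'$ and $w$ is a branch node, or replacing this occurrence by $y_i$ gives a tree in $V_{m'}$. If no expansion was made at, above or below $w$, the first alternative holds by Lemma 4.15. Otherwise, consider the last such expansion. Just after it, both its node and $w$ carry decoys, so the two nodes coincide by Lemma 4.15. This expansion can be omitted.

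Call a step *private to $m$* if it lies immediately above a branch node in a tree of $V_m$. No step is private to two indices. Indeed, its side tree at another branch node $i'$ is an expanded copy of $x_{i'}^m$. Undoing decoys strictly below that node and within depth $h$, for as long as there are any, recovers $x_{i'}^m$ without reference to $m$.

*The sample.* Let $L'_n$ consist of the trees in $L'$ of height at most $n$, and put $P=L'_n\cup\bigcup_m V_m$. For large $n$, we have $P_1\subseteq P$, and the following statements hold.

(a) In a tree of $V_m$, every subtree not rooted at a proper ancestor of the branch nodes is a subtree of a tree in $L'_n$. Indeed, there are finitely many such subtrees, and the maximal ones are $L'$-equivalent to subtrees of $P_1$.

(b) Let $\{u,u'\}=\{y_i,x_i^m\}$, and let $d$ have depth at most $K$. If $d[u]$ is a member of $L'_n$, or a subtree of a member, then so is $d[u']$. To see this, let $ed[u]\in L'_n$. Pump $e$ down to a depth below the number of classes of $L'$, which does not increase the height. Then $ed[u']\in L'$, and its height is at most $n$ when $n$ is large.

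*The conclusion.* Choose $m$ so that no used step is private to $m$. We verify the hypothesis of Lemma 2.1 for $y_i$ and $x_i^m$. Let $u,u'$ be as in (b), let $d$ consist of at most $K$ used steps, and suppose that $d[u]$ is in $S$ or in $P$.

By (a) and (b), we need only consider an occurrence of $d[u]$ rooted at a proper ancestor of the branch nodes, in a tree of some $V_{m'}$. The hole of $d$ then has depth at most $h$. Exchanging $u$ for $u'$ either is an expansion or undoes one, since the remaining alternative would make the innermost step of $d$ private to $m$. The result lies in $V_{m'}$, so $d[u']$ is in $S$ or in $P$, respectively.

Thus $y_i\sim x_i^m$ in the output for all $i\in I$. Since $s_m\in P$, the output accepts $c[t']$, and soundness gives $c[t']\in L$. □

To obtain the exchange property, first replace, one at a time, the wide branches whose replacements are abundant. By Lemma 4.14, the tree stays branching and can only rise in the preorder. All remaining replacements satisfy $y_i\preceq x_i$, and Lemma 4.16 makes them simultaneously. This completes the proof of Theorem 4.4.

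## 5 Identification in the limit

In Theorem 3.7, the negative examples depend on the positive sample. For a language that is not local, this is unavoidable.

**Theorem 5.1** *Suppose that $L$ is not local. For every finite $P_0\subseteq L$ and every finite $N$ disjoint from $L$, two trees of $L$ can be added to $P_0$ so that every execution with negative sample $N$ returns an automaton that accepts a tree outside $L$.*

*Proof*
We use the sample $P_T$ of Section 4.2. Let $h$ bound the heights of the trees in $N$. We show that these trees let the algorithm work only a bounded distance down the rays.

For $1\le j\le D-p$, call $a_j$ *detached* once it is separated from $a_{j+p}$, and similarly for $b_j$. By (‡), the trees $a_1,a_2,\dots$ are detached in this order and by different splits, and so are $b_1,b_2,\dots$. Call the trees $a_j,b_j$ with $D-p<j\le D$ *anchors*. A tree that is not yet detached shares its block with an anchor.

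Fix an execution. Let $W$ consist of the anchors, the members of $S$ that are not among the $a_j,b_j$ with $j\geq1$, and the trees detached by a split that separates two anchors. There are fewer than $2p$ such splits, so $|W|\le E$ for a number $E$ that depends neither on $T$ nor on the execution. A split is *ordinary* if it separates no two members of $W$. At most $E$ splits are not ordinary.

Put $j^*=(E+1)(h+1)+1$, and take $T$ so large that $D\ge j^*+h+2p$. Suppose that the output is sound, so that $a_{j^*}$ and $b_{j^*}$ are separated at some point. At that moment $a_{j^*+p}\sim b_{j^*+p}$ by (‡), so one of $a_{j^*}$ and $b_{j^*}$ is detached. The rest of the argument is symmetric, and we assume that $a_{j^*}$ is detached no later than $b_{j^*}$.

Consider an ordinary split $(B,\sigma,B')$ that detaches $a_j$, where $2\le j\le j^*$. Let $B^*$ be the part that contains $a_j$. The other part contains an anchor, so $B^*$ contains no member of $W$ and no tree that remains undetached. Nor does it contain a tree detached earlier, since such a tree, being outside $W$, was then separated from all anchors. So every member of $B^*$ is detached by this very split, and has index at most $j^*$.

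We claim that $B^*=B_1$. In the run that causes the split, let $w$ be a node whose subtree has height $g$. If an undetached $a_l$ with $l+g\le D-p$ lies in $\mathit{basis}(w)$, then so does $a_{l+p}$. This is clear if $w$ is a generalisation. Otherwise it follows by induction on $g$, applied to $a_{l+1}$ at a child of $w$. The same holds for $b_l$. Hence no basis of the run is contained in $B^*$. Since $B_2$ contains a basis, the claim follows.

Let the *distance* of a block be the least depth of a context accepted from it. Distances do not decrease under refinement. Let $\delta_j$ be the distance of $[a_j]$ just after $a_j$ is detached. In the split above, each member of $B_1$ has its only parent in $B'$, so $a_{j-1}\in B'$. Also, $B_1$ is not final, and $B'$ labels an inner node in an accepting run on a tree in $N$. Therefore

$$\delta_{j-1}\le\mathrm{distance}(B')<\min(h,\delta_j).$$

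It follows that at most $h$ consecutive indices in $\{2,\dots,j^*\}$ are detached by ordinary splits. Thus $j^*-1\le E+(E+1)h$, which contradicts the choice of $j^*$. □

A language that is not local, such as $(aa)^*$, therefore has no characteristic set under any rule for making the choices. By alternately presenting the next unseen tree and the two trees of Theorem 5.1, we obtain an enumeration on which every rule errs infinitely often. Högberg attributes the algorithm's failure to converge to the lack of a normal form for its output. Theorem 5.1 shows that normalising the output would not help, since the recognised language itself is wrong infinitely often.

## 6 Future work

We have not settled the converse of Theorem 5.1. For a strictly locally testable string language, Section 4.1 uses a bounded number of negative examples, but their lengths depend on the sample. It remains open whether one fixed negative sample always suffices.

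Our bounds are also large. The set $P_0$ of Section 3.2 may be exponential in the number of classes, and the constant obtained in Section 4.1 is a tower of exponentials. It would be useful to know whether either can be made polynomial, and whether cautious splits can be approximated well on treebanks without knowledge of the target language.

## References

Beschastnikh, I., Brun, Y., Schneider, S., Sloan, M., and Ernst, M. D. 2011. Leveraging existing instrumentation to automatically infer invariant-constrained models. In *Proceedings of ESEC/FSE 2011*, pp. 267–77. ACM.

Biermann, A. W., and Feldman, J. A. 1972. On the synthesis of finite-state machines from samples of their behavior. *IEEE Transactions on Computers* **21**(6): 592–97.

Brainerd, W. S. 1969. Tree generating regular systems. *Information and Control* **14**(2): 217–31.

Clark, A., and Eyraud, R. 2005. Identification in the limit of substitutable context-free languages. In *Algorithmic Learning Theory*, Volume 3734 of *LNAI*, pp. 283–96. Springer.

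Clarke, E., Grumberg, O., Jha, S., Lu, Y., and Veith, H. 2000. Counterexample-guided abstraction refinement. In *Computer Aided Verification*, Volume 1855 of *LNCS*, pp. 154–69. Springer.

Comon, H., Dauchet, M., Gilleron, R., Jacquemard, F., Lugiez, D., Tison, S., and Tommasi, M. 1997. *Tree Automata Techniques and Applications*. Online monograph.

de Luca, A., and Restivo, A. 1980. A characterization of strictly locally testable languages and its application to subsemigroups of a free semigroup. *Information and Control* **44**(3): 300–19.

Dupont, P., Miclet, L., and Vidal, E. 1994. What is the search space of the regular inference? In *Grammatical Inference and Applications*, Volume 862 of *LNCS*, pp. 25–37. Springer.

García, P., and Oncina, J. 1993. Inference of recognizable tree sets. Technical Report DSIC-II/47/93, Universidad Politécnica de Valencia.

García, P., and Vidal, E. 1990. Inference of k-testable languages in the strict sense and application to syntactic pattern recognition. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **12**(9): 920–25.

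Gold, E. M. 1967. Language identification in the limit. *Information and Control* **10**(5): 447–74.

Högberg, J. 2011. A randomised inference algorithm for regular tree languages. *Natural Language Engineering* **17**(2): 203–19.

Moore, E. F. 1956. Gedanken-experiments on sequential machines. In *Automata Studies*, pp. 129–53. Princeton University Press.

Oncina, J., and García, P. 1992. Inferring regular languages in polynomial update time. In *Pattern Recognition and Image Analysis*, pp. 49–61. World Scientific.
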